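# Simultaneous Ellipsoidal Bounds for the Stable Set Problem: Construction and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giandomenico, Letchford, Rossi and Smriglio showed that the Lovász theta number of a graph is attained by optimising over one ellipsoid from the family of Fujie and Tamura. We extend their theorem from one objective to any set of non-negative weight vectors. If the set has rank $k$, then one ellipsoid of the family gives all of the weighted theta numbers to within a factor $(1+\sqrt k)/2$. The case $k=1$ is their theorem, and the factor is best possible for every $k$, even when all clique inequalities are added. More generally, we determine exactly which factors can be guaranteed simultaneously for several sets of given ranks. The ellipsoid comes from a single semidefinite program of polynomial size.

**Keywords:** stable set problem, theta body, semidefinite programming, ellipsoids.

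## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. A set of vertices is *stable* if it contains no edge. The weighted *stable set problem* asks, for given $w\in\mathbb R^n_+$, for a stable set of largest weight. Semidefinite programming (SDP) gives an upper bound $\theta(G,w)$ on this weight. When $w$ is the all-ones vector $e$, the optimum and the bound are written $\alpha(G)$ and $\theta(G)$.

Giandomenico *et al.* [5] proved that the SDP can be replaced by one convex quadratic constraint without changing the bound $\theta(G)$. Their guarantee concerns one objective. The constraint, however, is meant to be reused, and the objective changes: deleting vertices when branching, for instance, amounts to setting their weights to zero. We will see that, whenever $\alpha(G)<\theta(G)$, their ellipsoid alone gives an infinite bound for some other non-negative objective.

We show that one ellipsoid of the same kind can serve many objectives. Let $W_1,\dots,W_r\subseteq\mathbb R^n_+$ have ranks $k_1,\dots,k_r\ge1$, where the *rank* of a set is the dimension of its linear span. Let $\rho_1,\dots,\rho_r\ge1$ be target factors. If

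$$\sum_{\ell=1}^r\frac{k_\ell}{(2\rho_\ell-1)^2}\le 1, \tag{1}$$

then one ellipsoid gives a bound of at most $\rho_\ell\,\theta(G,w)$ for every $\ell$ and every $w\in W_\ell$. If (1) fails, then there are a graph and sets of these ranks for which no ellipsoid of the family does so. The theorem in [5] is the case $r=k_1=\rho_1=1$.

Section 2 recalls earlier work. Section 3 proves the main theorem, Section 4 gives lower bounds, and Section 5 lists some open questions.

## 2 Literature Review

We write $\bar G$ for the complement of $G$, $\chi^U$ for the incidence vector of $U\subseteq V$, and $J$ for the all-ones matrix. We put $A\bullet B=\operatorname{tr}(A^TB)$ and $\|A\|^2=A\bullet A$. "Positive semidefinite" and "positive definite" are abbreviated to psd and pd.

### 2.1 The theta body

Let $\mathcal S(G)$ be the space of symmetric $n\times n$ matrices $Q$ with $Q_{ij}=0$ for all distinct non-adjacent $i,j$. Let $\mathcal K(G)$ be the cone of its psd members. Note that

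$$Q\bullet X=\operatorname{diag}(Q)\cdot\operatorname{diag}(X)\qquad(Q\in\mathcal S(G),\ X\in\mathcal S(\bar G)). \tag{2}$$

The *theta body* is

$$\mathrm{TH}(G)=\{x:\ \exists X\in\mathcal S(\bar G)\text{ with }\operatorname{diag}(X)=x,\ X\succeq xx^T\},$$

and $\theta(G,w)$ is the maximum of $w\cdot x$ over it. In particular, $\theta(G,\chi^U)$ is the theta number of the subgraph induced by $U$.

The theta body contains the stable set polytope $\mathrm{STAB}(G)$. It is contained in $\mathrm{QSTAB}(G)$, the set of $x\ge0$ with $\sum_{i\in C}x_i\le1$ for every clique $C$. If $G$ is perfect, then so is $\bar G$, and the three sets coincide. These facts, and the next, can be found in [7, Chapter 9].

**Theorem 1 (Grötschel, Lovász & Schrijver)** *For every graph,* $\mathrm{TH}(\bar G)=\{w\in\mathbb R^n_+:\theta(G,w)\le1\}$.

### 2.2 Ellipsoidal relaxations

For a symmetric matrix $Q$, put

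$$f_Q(x)=\operatorname{diag}(Q)\cdot x-x^TQx,\qquad \mathcal E(Q)=\{x\in\mathbb R^n:f_Q(x)\ge0\},$$

and let $\mathrm{UB}(Q,w)=\sup\{w\cdot x:x\in\mathcal E(Q)\}$.

**Theorem 2 (Fujie & Tamura [3])** $\mathrm{TH}(G)=\bigcap_{Q\in\mathcal K(G)}\mathcal E(Q)$.

Thus $\mathrm{UB}(Q,w)\ge\theta(G,w)$ for all $Q\in\mathcal K(G)$. In our notation, the main theorem of [5] reads as follows.

**Theorem 3 (Giandomenico *et al.* [5])** *The SDP*

$$\min\{t:\ Q\in\mathcal K(G),\ e\cdot x+f_Q(x)\le t\text{ for all }x\in\mathbb R^n\} \tag{3}$$

*attains its optimum, and each optimal pair $(Q,t)$ satisfies* $\mathrm{UB}(Q,e)=t=\theta(G)$.

The constraint $f_Q(x)\ge0$ aggregates the equations $x_i^2=x_i$ and $x_ix_j=0$. Galli & Letchford [4] and Zhou, Gupte & Yıldırım [12] later studied SDP relaxations with aggregated constraints, and [12] identifies an aggregation closure that equals $\mathrm{TH}(G)$. We know of no earlier guarantee for one set $\mathcal E(Q)$ under several objectives.

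### 2.3 Rounding of convex bodies

John's theorem [8] approximates a symmetric convex body in $\mathbb R^k$ by an ellipsoid to within a factor $\sqrt k$. Xiong & Freund [11] give a version depending on the degree of symmetry. Goemans *et al.* [6] applied John's theorem to polymatroids, after reflecting them in the coordinate hyperplanes.

Reflecting $\mathrm{TH}(G)$ in the same way, and projecting onto the span of the weights, gives the factor $\sqrt k$ for a set of rank $k$. The resulting constraint is centred at the origin, so it is not of the form $f_Q(x)\ge0$. Our factor is smaller for every $k\ge2$, and is achieved within the Fujie–Tamura family.

## 3 On Ellipsoids for Several Objectives

Below, an *ellipsoid* is a set $\mathcal E(Q)$ with $Q\in\mathcal K(G)$. Adapting the terminology of [5], we call it *optimal* if $\mathrm{UB}(Q,e)=\theta(G)$, and *degenerate* if $Q$ is singular. Subsection 3.1 shows that optimal ellipsoids do not suit our purpose. Subsection 3.2 gives the new construction, and Subsection 3.3 draws consequences.

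### 3.1 Limitations of optimal ellipsoids

**Proposition 1** *If $\alpha(G)<\theta(G)$, then every optimal ellipsoid $\mathcal E(Q)$ is degenerate, and $\mathrm{UB}(Q,\chi^{\{i\}})=\infty$ for some vertex $i$.*

**Proof.** Let $x\in\mathrm{TH}(G)$ satisfy $e\cdot x=\theta(G)$, and let $X$ be an associated matrix. Since $x$ maximises $e\cdot x$ over $\mathcal E(Q)$, we have $f_Q(x)=0$. By (2), this says that $Q\bullet(X-xx^T)=0$. If $Q$ were pd, then $X=xx^T$, and $x$ would be the incidence vector of a stable set. This contradicts $\alpha(G)<\theta(G)$.

So $Qd=0$ for some $d\ne0$. As $\operatorname{diag}(Q)\ge0$, we can choose the sign of $d$ so that $\operatorname{diag}(Q)\cdot d\ge0$ and some $d_i$ is positive. The ray generated by $d$ then lies in $\mathcal E(Q)$. $\square$

Imposing $x\in[0,1]^n$ can still leave a factor linear in $n$.

**Example 1:** Take a clique $C$ on $n/2$ vertices and attach a pendant vertex $i'$ to each $i\in C$, so that $\theta(G)=n/2$. Let $\mathcal E(Q)$ be optimal, and put $d^i=\chi^{\{i\}}-\chi^{\{i'\}}$. Every point of the segment from $\chi^{V\setminus C}$ to $\chi^{V\setminus C}+d^i$ maximises $e\cdot x$ over $\mathcal E(Q)$, so $f_Q$ vanishes on it. Hence $Qd^i=0$ and $\operatorname{diag}(Q)\cdot d^i=0$. It follows that $\chi^C=\chi^{V\setminus C}+\sum_i d^i$ lies in $\mathcal E(Q)$. The bound for the weight $\chi^C$ is therefore $n/2$, whereas $\theta(G,\chi^C)=1$. $\square$

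### 3.2 The construction

By Theorem 1, suitably scaled weight vectors lie in $\mathrm{TH}(\bar G)$. The idea is to enclose them in ellipsoids for $\bar G$, and to choose these together with the ellipsoid for $G$.

Let $W_\ell$, $k_\ell$ and $\rho_\ell$ be as in the introduction, and put $\tau_\ell=1/(2\rho_\ell-1)$. Let $B_\ell$ be an $n\times k_\ell$ matrix whose columns belong to $W_\ell$ and form a basis of its span. Let $V_\ell\subseteq V$ index the non-zero rows of $B_\ell$. A matrix is *supported on* $V_\ell$ if its other rows and columns vanish.

Our SDP has the variables $t\in\mathbb R$, $Q\in\mathcal S(G)$ and, for each $\ell$, a matrix $R_\ell\in\mathcal K(\bar G)$ supported on $V_\ell$. It is to minimise $t$ subject to

$$\begin{pmatrix} t+\tau_\ell\rho_\ell & -\frac12\operatorname{diag}(Q)^T & -\frac12\operatorname{diag}(R_\ell)^TB_\ell\\[2pt] -\frac12\operatorname{diag}(Q) & Q & -\frac12\tau_\ell B_\ell\\[2pt] -\frac12B_\ell^T\operatorname{diag}(R_\ell) & -\frac12\tau_\ell B_\ell^T & B_\ell^TR_\ell B_\ell\end{pmatrix}\succeq0\qquad(\ell=1,\dots,r). \tag{4}$$

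Its size is polynomial in $n$ and $r$, even when the sets $W_\ell$ are infinite.

**Theorem 4** *Suppose that (1) holds. Then the SDP (4) attains its optimum, which is at most zero. For every feasible solution with $t\le0$, we have $Q\in\mathcal K(G)$ and*

$$\theta(G,w)\le\mathrm{UB}(Q,w)\le\rho_\ell\,\theta(G,w) \tag{5}$$

*for every $\ell$ and every non-negative $w$ in the span of $W_\ell$. If some $k_\ell$ equals $n$, then $\mathcal E(Q)$ is non-degenerate.*

**Proof.** Consider a feasible solution with $t\le0$. The matrix $Q$ is a principal submatrix in (4), so $Q\in\mathcal K(G)$, and Theorem 2 gives the first inequality in (5). Evaluating the quadratic form (4) at $(1,x,v)$, with $w=B_\ell v$, gives

$$f_Q(x)+f_{R_\ell}(w)+\tau_\ell(w\cdot x-\rho_\ell)\le t\le0. \tag{6}$$

Let $w\ge0$ be a non-zero vector in the span of $W_\ell$, scaled so that $\theta(G,w)=1$. Then $w\in\mathrm{TH}(\bar G)$ by Theorem 1, so $f_{R_\ell}(w)\ge0$ by Theorem 2. Now (6) shows that $w\cdot x\le\rho_\ell$ on $\mathcal E(Q)$, which proves (5).

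If $Qd=0$, then the psd form (4) vanishes at $(0,d,0)$. This vector is therefore in the kernel, and $B_\ell^Td=0$. When $k_\ell=n$, this forces $d=0$.

It remains to show that the optimum is attained and non-positive. We do this by bounding the dual SDP. Its variables are psd matrices

$$Y_\ell=\begin{pmatrix}p_\ell&(x^\ell)^T&(v^\ell)^T\\ x^\ell&X_\ell&C_\ell\\ v^\ell&C_\ell^T&N_\ell\end{pmatrix}$$

for the constraints (4), and psd matrices $S_\ell$ supported on $V_\ell$ for the constraints $R_\ell\succeq0$. Write $x=\sum_\ell x^\ell$, $X=\sum_\ell X_\ell$ and $P_\ell=B_\ell N_\ell B_\ell^T+S_\ell$. The dual is

$$\begin{aligned}\max\quad&\textstyle\sum_\ell\tau_\ell\,(B_\ell\bullet C_\ell-\rho_\ell p_\ell)\\ \text{s.t.}\quad&\textstyle\sum_\ell p_\ell=1,\\ &X\in\mathcal S(\bar G),\quad\operatorname{diag}(X)=x,\\ &P_\ell\in\mathcal S(G),\quad\operatorname{diag}(P_\ell)=B_\ell v^\ell\qquad(\ell=1,\dots,r).\end{aligned} \tag{7}$$

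The three lines of constraints correspond to $t$, $Q$ and $R_\ell$, respectively.

Problem (7) is strictly feasible. For small $\delta>0$, let $z_\ell=(1,\delta e,\delta e)\in\mathbb R^{1+n+k_\ell}$ and take

$$Y_\ell=\tfrac1r\left(z_\ell z_\ell^T+\operatorname{Diag}(0,\ \delta I-\delta^2J,\ \delta^2I)\right),\qquad S_\ell=\operatorname{Diag}(B_\ell v^\ell)-B_\ell N_\ell B_\ell^T.$$

Then $X=\delta I$, $x=\delta e$, and all the equations hold. Each $Y_\ell$ is pd, by taking a Schur complement. The vector $B_\ell v^\ell=(\delta/r)B_\ell e$ is positive on $V_\ell$, while $N_\ell=O(\delta^2)$. So $S_\ell$ is pd on $V_\ell$.

Now take any feasible solution of (7). Represent $Y_\ell$ as the Gram matrix of vectors

$$o_\ell,\qquad g_{\ell,i}\ \ (i\in V),\qquad u_{\ell,1},\dots,u_{\ell,k_\ell},$$

using mutually orthogonal subspaces for different $\ell$. Put $o=\sum_\ell o_\ell$ and $g_i=\sum_\ell g_{\ell,i}$. Then $\|o\|=1$, $o\cdot g_i=x_i$ and $g_i\cdot g_j=X_{ij}$.

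Fix $\ell$, and define

$$h_i=\sum_{s=1}^{k_\ell}(B_\ell)_{is}\,u_{\ell,s},\qquad T=\sum_{i\in V}g_ih_i^T.$$

The vectors $h_i$ have Gram matrix $B_\ell N_\ell B_\ell^T$, and $o_\ell\cdot h_i=(B_\ell v^\ell)_i$. Since $X\bullet S_\ell\ge0$, identity (2) gives

$$\|T\|^2=X\bullet(B_\ell N_\ell B_\ell^T)\le X\bullet P_\ell=\sum_{i\in V}(o\cdot g_i)(o_\ell\cdot h_i)=T\bullet(o\,o_\ell^T).$$

Completing the square, we obtain

$$\left\|T-\tfrac12\,o\,o_\ell^T\right\|\le\tfrac12\|o\,o_\ell^T\|=\tfrac12\sqrt{p_\ell}. \tag{8}$$

Let $\Pi$ be the orthogonal projection onto the span of $u_{\ell,1},\dots,u_{\ell,k_\ell}$. Then

$$\|\Pi\|\le\sqrt{k_\ell},\qquad o^T\Pi o_\ell=o_\ell^T\Pi o_\ell\le p_\ell,\qquad T\bullet\Pi=\sum_i g_i\cdot h_i=B_\ell\bullet C_\ell.$$

By (8) and the Cauchy–Schwarz inequality,

$$B_\ell\bullet C_\ell\le\tfrac12\left(p_\ell+\sqrt{k_\ell p_\ell}\right).$$

Using $\tau_\ell(2\rho_\ell-1)=1$ and the arithmetic–geometric mean inequality, we get

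$$\tau_\ell(B_\ell\bullet C_\ell-\rho_\ell p_\ell)\le\tfrac12\left(\tau_\ell\sqrt{k_\ell p_\ell}-p_\ell\right)\le\tfrac14\left(\tau_\ell^2k_\ell-p_\ell\right).$$

Summing over $\ell$ bounds the objective of (7) by $\frac14(\sum_\ell\tau_\ell^2k_\ell-1)$, which is non-positive by (1). Thus (7) is strictly feasible and its value is at most zero. By strong duality, (4) has the same value and attains it. $\square$

Two ingredients of this proof are borrowed. The pairing of $G$ with $\bar G$ through (2) goes back to Lovász [9]. Bounding a trace by the rank and the Frobenius norm is a standard device (see, e.g., [1]).

### 3.3 Consequences

Taking $r=1$ gives the following.

**Corollary 1** *For every graph and every $W\subseteq\mathbb R^n_+$ of rank $k\ge1$, there is an ellipsoid with*

$$\theta(G,w)\le\mathrm{UB}(Q,w)\le\frac{1+\sqrt k}{2}\,\theta(G,w)\qquad(w\in W).$$

For $W=\{e\}$, inequality (6) with $w=e/\theta(G)$ shows that $(\theta(G)Q,\theta(G))$ is feasible for (3). Every feasible pair for (3) satisfies $\theta(G)\le\mathrm{UB}(Q,e)\le t$, so we recover the whole of Theorem 3.

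For $W=\mathbb R^n_+$, one bounded ellipsoid gives the theta numbers of all induced subgraphs, under all non-negative weights, to within $(1+\sqrt n)/2$. This should be compared with the factors $\infty$ and $n/2$ in Subsection 3.1.

One can also keep almost all of the accuracy for the original objective.

**Corollary 2** *For every graph and every $\epsilon>0$, there is a non-degenerate ellipsoid with $\mathrm{UB}(Q,e)\le(1+\epsilon)\theta(G)$ and*

$$\mathrm{UB}(Q,w)\le\left(\frac12+\frac{1+2\epsilon}{4}\sqrt{\frac n\epsilon}\right)\theta(G,w)\qquad(w\in\mathbb R^n_+).$$

**Proof.** Take $W_1=\{e\}$ and $W_2=\mathbb R^n_+$. With the stated factors, the left-hand side of (1) is $(1+4\epsilon)/(1+2\epsilon)^2\le1$. $\square$

The next example shows that the leading term $\frac14\sqrt{n/\epsilon}$ is correct for small $\epsilon$ and large $n$.

**Example 2:** Let $G$ be a clique with $n$ even, and suppose that $\mathrm{UB}(Q,e)\le1+\epsilon$. Put $a=e^TQe/n\ge0$ and $b=\operatorname{tr}Q-a\ge0$. Then

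$$f_Q(\beta e/n)=(\beta/n)\big(a(1-\beta)+b\big).$$

This is negative for all $\beta>1+\epsilon$, so $b\le\epsilon a$.

Let $\sigma$ be a uniformly random $\pm1$ vector with sum zero, so that $\mathbb E\,\sigma\sigma^T=(nI-J)/(n-1)$. With $\gamma=\sqrt{(n-1)/\epsilon}\,/(2n)$, we have

$$\mathbb E\,f_Q\!\left(\frac e{2n}+\gamma\sigma\right)\ge\frac a{4n}-\frac{\gamma^2nb}{n-1}\ge0.$$

So one of these points lies in $\mathcal E(Q)$. The corresponding weight $w=(e+\sigma)/2$ has $\theta(G,w)=1$ and $\mathrm{UB}(Q,w)\ge\frac14\sqrt{(n-1)/\epsilon}$. $\square$

## 4 On Lower Bounds

Subsection 4.1 shows that (1) is necessary. Subsection 4.2 gives a lower bound for every perfect graph, and Subsection 4.3 allows arbitrary convex quadratic constraints.

### 4.1 The exact number of ellipsoids

For a finite list of objectives, the worst-case number of ellipsoids needed is the solution of a bin packing problem.

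**Theorem 5** *Let $\rho_1,\dots,\rho_k\ge1$. Let $N^*$ be the least number of bins of capacity 1 into which items of sizes $(2\rho_\ell-1)^{-2}$, $\ell=1,\dots,k$, can be packed.*

*(i) For every graph and all $w^1,\dots,w^k\in\mathbb R^n_+$, there are $N^*$ ellipsoids on whose intersection $w^\ell\cdot x\le\rho_\ell\,\theta(G,w^\ell)$ holds for all $\ell$.*

*(ii) For some graph and some linearly independent 0-1 vectors $w^1,\dots,w^k$, fewer ellipsoids do not suffice, even if one also imposes $x\in\mathrm{QSTAB}(G)$.*

**Proof.** For (i), apply Theorem 4 to each bin, ignoring zero weight vectors.

For (ii), let $H$ be the $d$th strong power of the 5-cycle. Its largest cliques have size $2^d$, and $\theta(H)=5^{d/2}$ by [9]. As $H$ is vertex-transitive, averaging an optimal solution shows that $y=5^{-d/2}e$ lies in $\mathrm{TH}(H)$. Choose $d$ so large that $(1+\max_\ell\rho_\ell)(2/\sqrt5)^d\le1$.

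Let $G$ consist of $k$ disjoint copies of $H$, and let $w^\ell$ be the incidence vector of the $\ell$th copy. For $0<\delta\le1$, let $x^\ell$ equal $(\rho_\ell+\delta)y$ on that copy and $y/2$ on the others. Then $x^\ell\in\mathrm{QSTAB}(G)$ and

$$w^\ell\cdot x^\ell=(\rho_\ell+\delta)\,\theta(G,w^\ell).$$

If $N$ ellipsoids suffice, then each $x^\ell$ is therefore cut off by at least one of them.

Any $Q\in\mathcal K(G)$ is block-diagonal, with blocks $Q_1,\dots,Q_k\in\mathcal K(H)$. Put $a_s=\operatorname{diag}(Q_s)\cdot y$. Theorem 2 gives $0\le y^TQ_sy\le a_s$. Hence, for all real $\beta$,

$$4f_{Q_s}(\beta y)\ge a_s\big(1-(2\beta-1)^2\big).$$

Summing over the copies, we find that

$$4f_Q(x^\ell)\ge\sum_sa_s-(2\rho_\ell+2\delta-1)^2a_\ell.$$

If $\mathcal E(Q)$ cuts off $x^\ell$, it follows that $a_\ell>0$ and $(2\rho_\ell+2\delta-1)^{-2}<a_\ell/\sum_sa_s$. So the items of sizes $(2\rho_\ell+2\delta-1)^{-2}$ fit into $N$ bins, one for each ellipsoid. There are finitely many assignments of items to bins, so one of them works for arbitrarily small $\delta$. Hence $N\ge N^*$. $\square$

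Now repeat each $\rho_\ell$ in (1) exactly $k_\ell$ times. If (1) fails, then $N^*\ge2$, and part (ii) gives sets of ranks $k_1,\dots,k_r$ for which no single ellipsoid meets the targets. In particular, the factor in Corollary 1 is best possible for every $k$.

### 4.2 Perfect graphs

When all non-negative weights are allowed, Corollary 1 is within a factor 4 of the truth on *every* perfect graph.

**Proposition 2** *If $G$ is perfect, then for every $Q\in\mathcal K(G)$ there is a 0-1 vector $w$ with $\theta(G,w)=1$ and $\mathrm{UB}(Q,w)\ge(1+\sqrt n)/8$.*

**Proof.** We begin with the splitting argument of Csiszár *et al.* [2]. Let $a$ maximise $\sum_i\log a_i$ over $\mathrm{STAB}(G)=\mathrm{TH}(G)$, and put $b_i=1/(na_i)$. First-order optimality gives $b\cdot x\le1$ on $\mathrm{TH}(G)$, so $b\in\mathrm{TH}(\bar G)=\mathrm{STAB}(\bar G)$. There is therefore a random clique $C$ with $\Pr(i\in C)=b_i$. The sum $\sum_{i\in C}a_i$ is at most 1 and has mean $a\cdot b=1$, so it always equals 1.

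Choose independent uniform signs $\eta_i$. Let $\sigma=\eta$ if $\sum_{i\in C}a_i\eta_i\ge0$, and let $\sigma=-\eta$ otherwise. Then $\sigma_i\sigma_j=\eta_i\eta_j$. Also $\mathbb E(\sigma_i\mid C)\ge0$, because the common multiplier $\pm1$ is non-decreasing in $\eta_i$.

Let $\xi_i=\sqrt n\,a_i\sigma_i$ for $i\in C$, and $\xi_i=0$ otherwise. Then $\mathbb E\,\xi\ge0$ and $\mathbb E\,\xi\xi^T=\operatorname{Diag}(a)$. Put $\lambda=\operatorname{diag}(Q)\ge0$ and $x=(a+\xi)/4$. Since $a^TQa\le\lambda\cdot a=\mathbb E\,\xi^TQ\xi$, we have

$$\mathbb E f_Q(x)\ge\frac{\lambda\cdot a}4-\frac{2a^TQa+2\,\mathbb E\,\xi^TQ\xi}{16}\ge0.$$

Fix an outcome with $x\in\mathcal E(Q)$, and let $w$ be the incidence vector of the clique $\{i\in C:\sigma_i=1\}$. By the choice of $\sigma$, we have $w\cdot a\ge1/2$. Thus $\theta(G,w)=1$ and $w\cdot x=(1+\sqrt n)(w\cdot a)/4\ge(1+\sqrt n)/8$. $\square$

### 4.3 Arbitrary convex quadratic constraints

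It was suggested in [5] that one could use many ellipsoids, or ellipsoids derived from stronger SDPs. When all non-negative weights are allowed, this helps little in the worst case.

We need a Bernstein inequality, which follows from Pinelis [10, Theorem 3.4]. If $\xi_1,\dots,\xi_p$ are independent random vectors in Euclidean space with mean zero, $\|\xi_j\|\le L$ and $\sum_j\mathbb E\|\xi_j\|^2\le\nu$, then for $u>0$,

$$\Pr\Big(\big\|\textstyle\sum_j\xi_j\big\|\ge u\Big)\le2\exp\big(-u^2/(2\nu+2Lu/3)\big). \tag{9}$$

**Proposition 3** *Let $d,s$ be positive integers, and let $G$ be the complete multipartite graph with $ds$ parts of size $s$, so that $n=ds^2$. Take any $2^d$ convex quadratic inequalities in $x$ that are valid for $\mathrm{STAB}(G)$. Then some $x\ge0$ satisfying all of them has $\sum_{i\in C}x_i\ge\frac1{32}\sqrt{n/d}$ for some clique $C$.*

**Proof.** Put $p=ds$ and $z=e/(2p)$. Form $C$ by choosing one vertex from each part, uniformly and independently. The point

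$$x=\frac z2+\frac{\chi^C}{32d}$$

has $\sum_{i\in C}x_i\ge s/32$. We show that it violates any one valid convex quadratic inequality $q(x)\le0$ with probability at most $3\exp(-2d)$. This suffices, because $3\cdot2^d\exp(-2d)<1$.

The box $[0,1/p]^n$ has centre $z$ and lies in $\mathrm{STAB}(G)$. Unless $q$ is identically zero, convexity gives $q(z)<0$. We may therefore scale $q$ so that

$$q(z+h)=-1+g\cdot h+\|Ah\|^2.$$

Validity on the box gives $\sum_i|g_i|\le2p$. Averaging over $h=\pm\chi^U/(2p)$ gives $\|A\chi^U\|\le2p$ for all $U\subseteq V$.

A uniformly random subset of a uniformly random part is stable. Its incidence vector has mean $z$ and covariance matrix $\succeq I/(4p)$. Taking the expectation of $q$ shows that the columns $A_i$ of $A$ satisfy $\sum_i\|A_i\|^2\le4p$.

Let $c_i=\min\{1,|g_i|+\|A_i\|^2\}$ and $U=\{i:c_i<1\}$. The variable $Z=\sum_{i\in C}c_i$ is a sum of independent variables in $[0,1]$, and has mean at most $6d$. Since $2^u\le1+u$ on $[0,1]$, we have $\mathbb E\,2^Z\le\exp(6d)$. Markov's inequality gives

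$$\Pr(Z>12d)\le2^{-12d}\exp(6d)\le\exp(-2d).$$

The vector $A\chi^{C\cap U}$ is a sum of $p$ independent vectors of norm at most 1. Its mean $A\chi^U/s$ has norm at most $2d$. Applying (9) to the centred summands, with $L=2$, $\nu=4d$ and $u=6d$, gives

$$\Pr(\|A\chi^{C\cap U}\|>8d)\le2\exp(-2d).$$

Suppose that neither event occurs. Then $x'=z+\chi^{C\cap U}/(16d)$ has $q(x')\le-1+\frac34+\frac14=0$. The point $x''=\chi^{C\setminus U}/(16d)$ has coordinate sum at most $3/4$, so it lies in $\mathrm{STAB}(G)$. As $x=(x'+x'')/2$, convexity gives $q(x)\le0$. $\square$

## 5 Concluding Remarks

The theorem of Giandomenico *et al.* is one endpoint of the exact trade-off (1), and every point of that trade-off is reached by an explicit SDP. Our results are theoretical, and several questions remain:

- We have not tested whether the ellipsoids of Corollary 2 give better cutting planes after branching than optimal ones do.
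- Theorem 5 settles the case of several ellipsoids and a finite list of objectives. We do not know the exact worst-case factor for several ellipsoids and an infinite set of rank $k$.
- The guarantee in Theorem 4 is best possible in the worst case, but the SDP need not find the best ellipsoid for a particular graph. We do not know the complexity of that problem when $W=\mathbb R^n_+$.
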